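# Altitude-Loss Optimal Glides with Turn Losses – NP-Hardness and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

An aircraft without thrust loses altitude with distance and with every turn. We study the complexity of planning such a glide over piecewise-linear terrain in the model of Segal, Bar-Gill and Shimkin, where turns are made on the spot and charged by the angle. For every fixed positive turn charge, deciding whether a landing site is reachable is NP-hard. This holds in still air, and in every uniform wind that is slower than the aircraft and leaves its speed limits inactive. The reachable points on a line can encode all subset sums of given integers, so the glide footprint can have exponential complexity.

A vertical margin makes the problem tractable. For a fixed aircraft, atmosphere and bound on the descent, we find a feasible glide whenever one with vertical clearance $\delta$ exists, and arrive at most $\delta$ lower, in time polynomial in the input length and $1/\delta$. No slope bound or lateral clearance is needed, and the positive loss rates may be Lipschitz functions of position, track and energy. Under the Exponential Time Hypothesis, a power of $1/\delta$ is necessary. In still air, a visibility-graph search suffices if the margin is increased by the cost of one full circle.

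## Nomenclature

| Symbol | Meaning |
|---|---|
| ALO | Altitude-loss optimal |
| $A$, $B$ | Engine cutoff point and landing site |
| $P$, $\theta$, $\psi$ | Horizontal position, ground track and air heading |
| $z$, $e$ | Altitude and energy height, measured upward |
| $m$, $\rho$ | Loss per unit distance and per radian of track change |
| $c$ | Loss per radian of air heading |
| $h$, $n$, $\Lambda$ | Terrain elevation, number of faces and largest slope |
| $s$, $\tau$ | Length and total turning |
| $\delta$ | Vertical margin |

## I. Introduction

After an engine failure, the pilot needs to know which landing sites can be reached, and by which route. Segal, Bar-Gill and Shimkin [1] approach this question by searching an iteratively built visibility graph for the glide of least altitude loss. Their optimality analysis treats turns as free. They then derive the loss incurred in a turn and propose charging it at the nodes of the same graph, with no bound on the resulting error. They leave altitude-dependent wind and air density for later work.

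One might expect the turn charge to be harmless. Altitude remains the only resource, and on any fixed graph Dijkstra's algorithm handles both the charges and the terrain. We show that the continuous problem is nevertheless NP-hard, and that it can be solved in polynomial time to any inverse-polynomial vertical margin.

### A. Literature Review

The ALO glide in free space and uniform wind was determined in [2]. Piccioli [3] computes glide footprints over terrain by front propagation on a grid, with turns neglected. Planners that include turns use maneuver primitives [4] or Hamilton–Jacobi reachability [5]; see [6] for recent work on contingency landings. We know of no earlier hardness result or approximation scheme for the turn model of [1].

Among vertical polygonal obstacles, a weighted sum of length and turning is minimized on the visibility graph (see, e.g., [7]). Imposing separate bounds on the two quantities is NP-hard [8], but a glide has only one budget. Shortest paths are also NP-hard in three dimensions [9] and under a curvature bound [10]. Our aircraft has no free vertical motion and no curvature bound. We borrow from Canny and Reif [9] the idea of encoding exponentially many path classes in nearby positions. The mechanism that keeps these classes apart here is different.

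The approximation schemes in [11], [12] compete with paths that tolerate a perturbation of their position. Over steep terrain, vertical clearance gives almost no such tolerance. Our scheme combines geometrically graded subdivisions, as in [13], with a deformation of the plane that respects the terrain. The last section uses taut paths through a sequence of triangles, as in [14].

### B. Main Contribution and Paper Outline

Section II states the model and its assumptions. The contributions are as follows.

1. In uniform wind satisfying Assumption 2, including still air, reachability is NP-hard and the footprint can have exponential complexity (Section III).
2. For Lipschitz loss rates and bounded descent, the problem can be solved with vertical margin $\delta$ in time polynomial in the input length and $1/\delta$. Under the Exponential Time Hypothesis (ETH), the dependence on $1/\delta$ cannot be subpolynomial (Section IV).
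3. In still air, charging turns at the nodes of a suitable fixed graph requires a margin of only $2\pi c+\delta$, however many turns are flown (Section V).

The hard terrains have exponentially fine features, and the polynomial in the second result has high degree. All results concern turns of zero radius.

## II. Model and Problem Statement

### A. Terrain and Glides

The terrain is a continuous function $h:\mathbb R^2\to\mathbb R$, affine on each face of a subdivision into $n$ convex, possibly unbounded polygons. Its data are rational numbers written in binary.

A *state* is a triple $X=(P,\theta,e)$. A *glide* is a finite sequence of *legs*, on which $P$ advances in the fixed direction $\theta$, and *turns*, in which $\theta$ changes continuously at fixed $P$. Along a glide,

$$de=-m(X)\,ds-\rho(X)\,|d\theta| . \tag{1}$$

The altitude is $z(X)$. The *clearance* of a glide is the minimum of $z(X)-h(P)$ over its legs and turns. The glide is *feasible* if its clearance is nonnegative.

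**Assumption 1.** The functions $m,\rho,z$ are Lipschitz and can be evaluated to $b$ bits in time polynomial in $b$ and the length of the argument. The rates $m,\rho$ lie between positive constants. The altitude $z$ is nondecreasing in $e$, and $z-e$ is bounded.

Dependence on $P$ and $e$ allows quasi-steady models of varying wind and density.

### B. Uniform Wind

In [1, Section IV], legs are flown at the ALO speed. A turn loses $c|\Delta\psi|$ plus the change in $E=V_g^2/2g$, where $V_g$ is the ground speed. This is (1) with

$$m=m(\theta),\qquad \rho=c\,\psi'(\theta),\qquad z=e-E(\theta). \tag{2}$$

**Assumption 2.** Assumption 1 holds, and $m$, $\rho$ and $E=e-z$ are smooth even functions of $\theta$ alone, with $\theta$ measured from the wind axis.

The Appendix checks this for (2) when $c>0$, the wind is slower than the maximal airspeed, and the speed limits are inactive. In still air, $m$ and $\rho=c$ are constant and we may take $z=e$.

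### C. The Optimization Problem

The model is fixed. The input consists of a terrain, an initial state at $A$ with altitude $z_A$, and a point $B\ne A$. The site $B$ is *reachable* if a feasible glide ends above it. The ALO problem asks for the highest such arrival. The *footprint* is the set of reachable sites.

## III. Exact Reachability Is Hard

**Theorem 1.** *Fix a model satisfying Assumption 2. Given positive integers $w_1,\dots,w_k$ with sum $\Sigma$, one can compute in polynomial time a terrain with $O(k)$ faces, an initial state, a formula for equally spaced collinear points $B_0,\dots,B_\Sigma$, and a margin $\delta\ge 2^{-O(k)}\Sigma^{-O(1)}$, such that:*

*(a) if $a$ is the sum of a subset of the $w_j$, some glide reaches $B_a$ with clearance at least $\delta$;*

*(b) otherwise, every glide to $B_a$ has clearance less than $-\delta$.*

*One may also require either that $z_A-h(B_a)$ is below a prescribed positive constant, or that $\nabla h$ stays within a prescribed positive constant of the gradient of a plane of slope $m(0)$.*

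The terrain will force the aircraft to graze a sequence of ridges. The crossing point on each ridge records a partial sum. We first construct the ridges in a small-angle version of the problem.

### A. Profiles and Routes

Put $N=5k$. A *profile* is a continuous piecewise-linear function $y$ on $[0,N+3]$ with $y(0)=0$. Let $F(x)$ be the sum of its absolute slope changes in $[0,x]$, the slope before $0$ being zero. Given a budget function $T$, the profile is *$\xi$-admissible* if

$$F(x)\le T(x,y(x))+\xi\quad\text{for all }x .$$

Suppose a profile has corners only at integers, with ordinates $y_i$ and turn signs $\sigma_i=\pm1$. Its variation $F_i$ on arrival at $x=i$ satisfies

$$F_{i+1}=F_i+\sigma_i(y_{i+1}-2y_i+y_{i-1}),\qquad y_{-1}=y_0=F_0=0 . \tag{3}$$

We call the lines $x=1,\dots,N$ and $x=N+3$ *gates*. The first $N$ gates form $k$ blocks of five. Each block offers two routes, given in local numbering below, with $\sigma_0=-1$. The last two rows are $\beta_i=\tilde F_i/\tilde y_i$ and $\kappa_i=\sigma_i(\sigma_{i-1}-\beta_i)$.

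| | Upper route, $i=1,\dots,5$ | Lower route, $i=1,\dots,5$ |
|---|---|---|
| $\sigma_i$ | $-,\ +,\ +,\ +,\ -$ | $-,\ +,\ -,\ -,\ -$ |
| $\bar y_i$ | $-1,\ -13,\ -15,\ -16,\ -16$ | $-9,\ -19,\ -17,\ -16,\ -16$ |
| $\bar F_i$ | $1,\ 12,\ 22,\ 23,\ 24$ | $9,\ 10,\ 22,\ 23,\ 24$ |
| $\tilde y_i$ | $84,\ 25,\ 16,\ 7,\ 2$ | $88,\ 21,\ 8,\ 7,\ 2$ |
| $\tilde F_i$ | $25,\ -50,\ 0,\ 0,\ 4$ | $21,\ -42,\ 12,\ 0,\ 4$ |
| $\hat y_i$ | $0,\ -9/2,\ 16,\ 7,\ 2$ | all zero |
| $\hat F_i$ | $0,\ 9/2,\ 59/2,\ 0,\ 4$ | all zero |
| $\beta_i$ | $25/84,\ -2,\ 0,\ 0,\ 2$ | $21/88,\ -2,\ 3/2,\ 0,\ 2$ |
| $\kappa_i$ | $109/84,\ 1,\ 1,\ 1,\ 1$ | $109/88,\ 1,\ 1/2,\ 1,\ 3$ |

Substitution shows that each pair of $y$ and $F$ rows satisfies the recursion in (3). The initial values $(y_{-1},y_0,F_0)$ are zero for the barred and hatted rows, and $109\cdot(7,2,4)$ for the rows with a tilde. The barred rows give the shape of a route, the tilde rows carry a partial sum, and the hatted rows add to it.

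For $S\subseteq\{1,\dots,k\}$, take the upper route in block $j$ exactly when $j\in S$. Put

$$\lambda_j=\frac{109^{-j}}{8\Sigma},\qquad a_j=\sum_{l\in S,\ l<j}w_l .$$

At gate $i$ of block $j$, define

$$\begin{aligned}
y^S&=-16(j-1)+\bar y_i+\lambda_j(a_j\tilde y_i+w_j\hat y_i),\\
F^S&=24(j-1)+\bar F_i+\lambda_j(a_j\tilde F_i+w_j\hat F_i).
\end{aligned}\tag{4}$$

On either route, the terms containing $\lambda_j$ contribute $\lambda_ja_{j+1}(7,2,4)$ to $(y_4,y_5,F_5)$. Since $\lambda_j=109\lambda_{j+1}$, these are the initial values required by the next block. Hence (3) holds across all blocks.

These terms are smaller than $1/8$ in absolute value. The second differences of $\bar y$ have the signs $\sigma_i$ and magnitude at least one. Thus the polygon through the points $y^S$ turns with the stated signs, and $F^S$ is its variation on arrival.

Continue this polygon without turning at $x=N$, and call the result the *nominal profile* of $S$. With $a=\sum_{j\in S}w_j$, it ends with

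$$y^S=b_a:=-16k-13\lambda_ka,\qquad F^S=24k+4\lambda_ka . \tag{5}$$

Fix a gate and a route. As $S$ varies, the points $(y^S,F^S)$ lie on one line $F=\ell(y)$ of slope $\beta_i$, which we call the *sill*. The two routes have the same sill at gate 4, and also at gate 5. At the final gate, (5) defines a sill of slope $-4/13$.

### B. The Budget Function

At each gate and for each route, open a *window* of width one centered at $-16(j-1)+\bar y_i$. The final window is centered at $-16k$. Distinct windows are disjoint.

Define $T_0$ on the gates as follows. It equals the sill on the central half of each window, equals $-1$ outside the windows, and is linear on the remaining intervals. Each sill exceeds $-1$ throughout its window, so $T_0\le\ell$ there.

In each block, also set $T_0=-1$ on the *divider*, the polygon through the local points $(1,-5)$, $(2,-16)$, $(3,-16)$. It separates the two routes, and its distance in $y$ from each barred route is at least one.

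Let $\bar T=24k+2$, so that $-1\le T_0\le\bar T$. For a small $\zeta>0$, put

$$T(x,y)=\min\left\{\bar T,\ \min_{(x',y')}\left[T_0(x',y')+(\bar T+1)\left(\frac{|x-x'|}{\zeta}+4|y-y'|\right)\right]\right\},$$

where $(x',y')$ ranges over the gates and dividers. Then $-1\le T\le\bar T$, and $T\le T_0$ wherever $T_0$ is defined. Only a bounded number of segments and rays affect each unit strip in $x$. Therefore $T$ is continuous and piecewise linear with $O(k)$ faces.

**Lemma 1.** *For every subset sum $a$, some $O(\zeta)$-admissible profile ends at $b_a$. The implied constant is absolute.*

*Proof.* Take a nominal profile ending at $b_a$, and move its vertices at $x=1,\dots,N$ to the right by $\zeta$. Only the first and last slopes change, by $O(\zeta)$. The variation stays below $\bar T$.

A point $(x',y')$ can lower $T(x,y)$ below $\bar T$ only if $|x-x'|<\zeta$ and $|y-y'|<1/4$. The dividers therefore have no effect on this profile.

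Within distance less than $\zeta$ of gate $i$, the profile has not yet made its turn there. So $F\le F_i^S+O(\zeta)$ and $y=y_i^S+O(\zeta)$, which lies in the central half of the window. Since $T_0$ is $4(\bar T+1)$-Lipschitz along the gate,

$$T(x,y)\ge T_0(i,y)=\ell(y)\ge F_i^S-O(\zeta).\qquad\blacksquare$$

**Lemma 2.** *If $0\le\xi<1$, every $\xi$-admissible profile ends within $117\cdot15^N\xi$ of $b_a$ for some subset sum $a$.*

*Proof.* Since $F\ge0$, the profile avoids all points where $T_0=-1$. It passes through a window at each gate and crosses no divider. It therefore selects one route in each block, and hence a set $S$.

Put $y_i=y(i)$, and define $F_i$ by (3) with the signs of the selected routes. The slope variation of a profile is at least that of any inscribed polygon. Hence $F(i)\ge F_i$, whatever turns the profile actually makes.

Let $\Delta$ denote a difference from the nominal profile of $S$. The nominal profile lies on every sill, so admissibility gives

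$$\Delta F_i\le\beta_i\,\Delta y_i+\xi . \tag{6}$$

Define

$$r_i=-\sigma_i\Delta y_i,\qquad u_i=\Delta F_i-\sigma_i(\Delta y_i-\Delta y_{i-1}).$$

By (3), $\Delta F_{i+1}=u_i+r_i+\sigma_i\Delta y_{i+1}$. Together with (6), this yields

$$\kappa_{i+1}r_{i+1}\ge u_i+r_i-\xi,\qquad
u_{i+1}=\begin{cases}u_i,&\sigma_{i+1}=\sigma_i,\\ u_i+2r_i+2r_{i+1},&\sigma_{i+1}\ne\sigma_i.\end{cases}$$

We have $r_0=u_0=0$ and $\kappa_i\ge1/2$. If $r_i,u_i\ge-15^i\xi$, then $r_{i+1}\ge-6\cdot15^i\xi$ and $u_{i+1}\ge-15^{i+1}\xi$. By induction,

$$r_i,\ u_i\ge-15^N\xi\qquad(0\le i\le N). \tag{7}$$

Let $d=\Delta y(N+3)$. For $i=N-1$ and $i=N$, the inscribed polygon with abscissas $0,\dots,i,N+3$ gives

$$F(N+3)\ge F_i+\sigma_i\left(\frac{y(N+3)-y_i}{N+3-i}-(y_i-y_{i-1})\right).$$

The nominal profile satisfies both inequalities with equality, because it is straight on $[N-1,N+3]$. Subtract these equalities, and use the final sill and (7). We obtain

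$$-\left(\frac4{13}+\frac{\sigma_i}{N+3-i}\right)d\ \ge\ u_i+\frac{r_i}{N+3-i}-\xi\ \ge\ -3\cdot15^N\xi .$$

For $i=N$, where $\sigma_N=-1$, the coefficient of $d$ is $1/39$. For $i=N-1$ it is at most $-3/52$. The two inequalities give $|d|\le117\cdot15^N\xi$. $\blacksquare$

### C. From Profiles to Glides

*Proof of Theorem 1.* Take $\xi=\lambda_k15^{-N}/10$. The points $b_a$ are $13\lambda_k$ apart. By Lemma 2, a $\xi$-admissible profile can end at $b_a$ only if $a$ is a subset sum. Take $\zeta$ to be a small constant multiple of $\xi$, so that the profiles of Lemma 1 are $\xi/4$-admissible.

Write $m_0=m(0)$ and $\rho_0=\rho(0)$. The aircraft starts at the origin with $\theta=0$. For a length scale $L$ and a small $\eta\le\zeta$, set

$$h(Lx,\eta Ly)=z_A-m_0Lx-\rho_0\eta\left(T(x,y)+\frac\xi2\right),\qquad B_a=\big(L(N+3),\,\eta Lb_a\big).$$

Let $\tau_0=\eta(\bar T+2)$. By (1), every glide to $B_a$ with clearance at least $-1$ has length $O(1+kL)$. The same holds for the scaled profiles of Lemma 1.

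Consider an initial part of such a glide with total turning $\tau\le\tau_0$. On it $|\theta|\le\tau_0$. By smoothness and evenness, $m(\theta)/\cos\theta=m_0+O(\tau_0^2)$, $E(\theta)=E(0)+O(\tau_0^2)$ and $\rho(\theta)=\rho_0+O(\tau_0)$. Hence

$$z=z_A-m_0Lx-\rho_0\tau+O\big((1+kL)\tau_0^2\big).$$

Choose $\eta$ to be a small constant multiple of $\xi/((1+kL)\bar T^2)$, and put $\delta=\rho_0\eta\xi/16$. Then

$$\left|z-h-\rho_0\eta\left(T+\frac\xi2-\frac\tau\eta\right)\right|\le\delta . \tag{8}$$

Replacing $m_0,\rho_0$ in the construction by rational approximations within $O(\eta^2)$ does not affect this estimate.

A scaled profile has $\tan\theta=\eta y'$, so $\tau\le\eta F$. For a $\xi/4$-admissible profile, (8) gives clearance at least $\delta$. This proves (a).

Conversely, suppose a glide to $B_a$ has clearance at least $-\delta$. As long as $\tau\le\tau_0$, (8) gives $\tau/\eta\le T+5\xi/8<\bar T+2$. Since $\tau$ grows continuously, it never reaches $\tau_0$. The track is therefore a scaled profile, and

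$$F\le(\tau/\eta)\sec^2\tau_0\le T+\xi .$$

So $a$ is a subset sum, which proves (b).

Finally, $z_A-h(B_a)=O(kL+\eta k)$, while $\nabla h$ differs from $(-m_0,0)$ by $O(k/L)$. Taking $L$ to be a small multiple of $1/k$, or a large multiple of $k$, gives the two additional requirements. In both cases all data have polynomial length and $\delta$ has the stated size. $\blacksquare$

**Corollary 1.** *Under Assumption 2, reachability is NP-hard. Moreover, the footprint over a terrain with $O(k)$ faces can meet a line in at least $2^k$ connected components.*

*Proof.* The first statement follows from the NP-hardness of Subset Sum. For the second, take $w_j=2^j$. Then $B_a$ is reachable exactly when $a$ is even. $\blacksquare$

## IV. Planning with a Vertical Margin

Fix a model satisfying Assumption 1 and a bound $H$ on $z_A-h(B)$. In this section, implied constants depend only on the model and $H$. Given $0<\delta<1$, put $\alpha=\delta/C_0$, where $C_0$ is large compared with these constants.

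The *effort* of a part of a glide is its length plus its total turning. By (1), a feasible glide to $B$ has effort at most a constant $D\ge1$. Its altitudes, even when lowered by $\delta$, lie in a known interval $J$ of bounded length.

Rounding positions to a grid could move the aircraft into a steep face, or turn a short leg through a large angle. We instead keep exact positions. When the search discards one position in favor of another, we deform the remainder of the comparison glide to fit.

### A. Cells and Buckets

Take the following full lines:

- the lines supporting the terrain edges;
- for each nonhorizontal face, the level lines of its affine function at all multiples of $\alpha$ within distance $\alpha$ of $J$;
- two lines crossing at $B$.

They have $O(n)$ directions. After a rational rotation, all have slope $O(n)$. Let $\Omega$ be the axis-parallel square of half-side $D+1$ centered at $A$. We may assume $|AB|\le D$.

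Add the horizontal sides of $\Omega$ to the lines, and cut $\Omega$ along all the lines and along the vertical line through every crossing. This gives $K=\operatorname{poly}(n,1/\alpha)$ closed trapezoids, possibly triangles, which we call *cells*. By construction:

$$\text{if a cell contains a point with } h\le z'\in J,\text{ then } h\le z'+\alpha \text{ on that cell.} \tag{9}$$

**Lemma 3.** *For $0<\varepsilon,\mu<1$, one can cover $\Omega$ by $\operatorname{poly}(K,n,1/\varepsilon,\log(1/\mu))$ closed convex polygons, called buckets, with the following property. For any $Q,Q'$ in one bucket, there is a map $\Phi:\Omega\to\Omega$ that sends each cell into itself, fixes $B$, satisfies $|\Phi(Q)-Q'|\le\mu$, and is such that $\Phi-\mathrm{id}$ is $\varepsilon$-Lipschitz.*

*Proof.* Parametrize each cell by $(u,v)\in[0,1]^2$:

$$x=x_0+u(x_1-x_0),\qquad y=g(x)+v\,w(x),$$

where $g$ and $w\ge0$ are affine with slopes $O(n)$. Let $\phi,\chi$ be piecewise-linear homeomorphisms of $[0,1]$ with slopes in $[1-\omega,1+\omega]$, where $\omega<1$. Define $\Phi$ in all cells at once by

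$$(u,v)\mapsto(\phi(u),\chi(v)).$$

The definitions agree along each of the lines. They also agree along the vertical cuts, since on either side of a cut the nondegenerate sides of cells are the intervals between consecutive intersections with the lines. So $\Phi$ is continuous. It preserves cells and fixes their corners, including $B$.

Write $\Phi(x,y)=(x^*,y^*)$. The function $w$ is a nonnegative combination of $u$ and $1-u$, so $w(x^*)/w(x)\in[1-\omega,1+\omega]$. Hence $q=\chi'(v)\,w(x^*)/w(x)=1+O(\omega)$. Almost everywhere,

$$\partial_xx^*=\phi',\qquad \partial_yx^*=0,\qquad \partial_yy^*=q,$$

$$\partial_xy^*=\phi'\cdot\big(g'+\chi(v)w'\big)-q\,(g'+vw')=O(n\omega).$$

Taking $\omega$ to be a small multiple of $\varepsilon/n$ makes $\Phi-\mathrm{id}$ $\varepsilon$-Lipschitz.

Divide $[0,1]$ into two end intervals of length $\mu'$ and $O(\omega^{-1}\log(1/\mu'))$ middle intervals, on each of which both $t$ and $1-t$ vary by a factor of at most $1+\omega$. The buckets are the images in the cells of products of these intervals. They are convex.

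If corresponding coordinates $t,t'$ of $Q,Q'$ lie in a middle interval, use the two-piece linear homeomorphism sending $t$ to $t'$. Its slopes $t'/t$ and $(1-t')/(1-t)$ are in the required range. For an end interval, use the identity. The remaining error in position is $O(n\mu')$, which is at most $\mu$ when $\mu'$ is a small multiple of $\mu/n$. $\blacksquare$

### B. Comparing and Simplifying Glides

Put

$$G(X;s,\tau)=e-m(X)s-\rho(X)\tau .$$

A part of a glide that starts at $X$ and has effort $t=s+\tau=O(\alpha)$ ends with energy height $G(X;s,\tau)+O(\alpha t)$.

**Lemma 4.** *Let $X_j,X'_j$ be sequences of states with $e'_0=e_0$ and $|P_j-P'_j|+|\theta_j-\theta'_j|=O(\alpha)$. Let $s_j,\tau_j,s'_j,\tau'_j$ be nonnegative and $O(\alpha)$. Write*

$$t_j=s_j+\tau_j,\qquad t'_j=s'_j+\tau'_j,\qquad \nu_j=(s'_j-s_j)_++(\tau'_j-\tau_j)_+ .$$

*Suppose that $\sum t_j=O(1)$, $\sum\nu_j=O(\alpha)$, and*

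$$e_{j+1}\le G(X_j;s_j,\tau_j)+O(\alpha t_j),\qquad e'_{j+1}\ge G(X'_j;s'_j,\tau'_j)-O(\alpha t'_j).$$

*Then $e'_j\ge e_j-O(\alpha)$ and $z(X'_j)\ge z(X_j)-O(\alpha)$ for all $j$.*

*Proof.* Let $d_j=(e_j-e'_j)_+$. For small $\alpha$, $G$ is increasing in $e$, so we may replace $e'_j$ by $e_j-d_j$ in the lower bound. Boundedness and Lipschitz continuity of the rates give, for a constant $C$,

$$d_{j+1}\le(1+Ct_j)\,d_j+C\alpha t_j+C\nu_j .$$

Thus $d_j=O(\alpha)$. The statement about altitude follows from Assumption 1. $\blacksquare$

Set $R=(K+1)\lceil D/\alpha\rceil$. A *step* is a turn followed by a leg, either of which may be null.

**Lemma 5.** *Suppose a glide reaches $B$ at altitude $z^*$ with clearance at least $\delta$. Then some glide of total effort at most $D$ reaches $B$ at altitude at least $z^*-O(\alpha)$ in $R$ steps, each of effort at most $\alpha$. Its $j$th leg lies in a cell $C_j$, and throughout that step*

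$$z\ge\max_{C_j}h+\delta-O(\alpha).$$

*Proof.* Cut the glide into at most $\lceil D/\alpha\rceil$ portions of effort at most $\alpha$. Within a portion, fly straight from the current point to the last point of the portion that shares a cell with it, and repeat. No cell is used twice, so there are at most $K$ legs. Finish with a turn to the final direction of the portion.

The directions taken in a portion fill an arc of length at most $\alpha<\pi$. The direction of each chord is therefore taken at some moment in the part that it replaces. These moments occur in order. Consequently, neither the length nor the total turning of the portion increases.

Apply Lemma 4 at the ends of the portions. Within a portion, altitude varies by $O(\alpha)$. Each cell used contains a point of the original portion, so (9) gives the asserted inequality. Add null steps to make the total $R$. $\blacksquare$

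### C. The Planning Algorithm

Let $\varepsilon=\alpha/R^2$, and let $\mu$ be the largest power of two satisfying

$$2R\mu(1+\Lambda)\le\alpha\min(1,|AB|). \tag{10}$$

Construct the buckets of Lemma 3. Cover the directions by $O(1/\varepsilon)$ closed cones $\Gamma$ with rational boundaries and angles at most $\varepsilon$. Fix a rational direction $\theta_\Gamma$ in each.

**Algorithm 1.** The table of round $0$ holds the initial state. Each later table holds at most one state for each pair $(b,\Gamma)$ of a bucket and a cone.

1. For $j=0,\dots,R-1$, consider every state $X=(P,\theta,e)$ of round $j$ and every pair with $b\cap(P+\Gamma)\ne\emptyset$.
   - Let $Q$ be the point of this intersection nearest to $P$.
   - Form the move that turns toward $Q$, flies to $Q$, and turns to $\theta_\Gamma$. If $Q=P$, make only the last turn. All turns take the shorter way. Let $s,\tau$ be the length and turning of the move.
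   - Accept the move if $s+\tau\le2\alpha$ and $z(X)\ge\max_{PQ}h+\delta/2$.
   - Offer the resulting state $(Q,\theta_\Gamma,G(X;s,\tau))$ to entry $(b,\Gamma)$ of round $j+1$. The entry keeps the offer of greatest energy height.
2. Among the states of round $R$ within $2R\mu$ of $B$, choose the highest. If there is none, report failure.
3. Trace back its moves. Rotate and scale the resulting track about $A$ so that it ends at $B$, add the corresponding initial turn, and return it.

**Theorem 2.** *Fix a model satisfying Assumption 1 and a bound $H$ on $z_A-h(B)$. Algorithm 1 runs in time polynomial in the input length and $1/\delta$. Every glide it returns is feasible. If some glide reaches $B$ at altitude $z^*$ with clearance at least $\delta$, the algorithm returns a glide that reaches $B$ at altitude at least $z^*-\delta$.*

*Proof.* **Feasibility.** The last accepted move ends within $2R\mu$ of $B$, so by (10) it starts at a tabulated altitude of at least $h(B)-\alpha$. The traced moves therefore have total effort $O(1)$.

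By (10), the final similarity displaces every point of the track by $O(\alpha/(1+\Lambda))$. It changes the terrain height beneath that point by $O(\alpha)$. It also changes the directions and the first turn by $O(\alpha)$, and lengths by a factor $1+O(\alpha)$.

Lemma 4 shows that the true altitudes are at least the tabulated ones minus $O(\alpha)$. The clearance is thus at least $\delta/2-O(\alpha)\ge0$.

**Completeness.** Let $X_0,\dots,X_R$ be the states between the steps of the glide in Lemma 5. We construct a state $X'_j$ of round $j$, and a composition $\Psi_j$ of $j$ maps from Lemma 3, such that

$$|P'_j-\Psi_j(P_j)|\le2j\mu,\qquad|\theta'_j-\theta_j|=O(R\varepsilon). \tag{11}$$

The construction will also maintain the hypotheses of Lemma 4. Start with $X'_0=X_0$ and $\Psi_0=\mathrm{id}$.

The map $\Psi_j$ preserves cells and fixes $B$. The Lipschitz constant of $\Psi_j-\mathrm{id}$ is at most $(1+\varepsilon)^j-1\le2R\varepsilon$. In particular, (11) gives $|P'_j-P_j|=O(\alpha)$.

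Put $U=\Psi_j(P_{j+1})-\Psi_j(P_j)$. It differs from $P_{j+1}-P_j$ by at most $2R\varepsilon|P_{j+1}-P_j|$. Let $b$ be a bucket containing $Q^*=P'_j+U$. Let $\Gamma$ contain $U$, or the direction $\theta_{j+1}$ if $U=0$.

The algorithm tries the pair $(b,\Gamma)$ from $X'_j$, with an endpoint $Q$ satisfying $|Q-P'_j|\le|U|$. Compared with the reference step, this move has

$$s'\le(1+2R\varepsilon)s,\qquad\tau'\le\tau+O(R\varepsilon). \tag{12}$$

Its effort is at most $2\alpha$. The excesses in (12), summed over all rounds, are $O(R^2\varepsilon)=O(\alpha)$.

For any $Q'\in b$, Lemma 3 supplies a map $\Phi$ with $|\Phi(Q^*)-Q'|\le\mu$. Since $|Q^*-\Psi_j(P_{j+1})|\le2j\mu$,

$$|Q'-\Phi\Psi_j(P_{j+1})|\le\mu+(1+\varepsilon)2j\mu\le2(j+1)\mu . \tag{13}$$

First take $Q'=Q$. By (11) and (13), both ends of the move are within $2R\mu$ of the convex cell $C_{j+1}$. So is the whole segment, and (10) gives $\max_{P'_jQ}h\le\max_{C_{j+1}}h+\alpha$. Lemma 4, applied to the rounds already constructed, and Lemma 5 now give

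$$z(X'_j)\ge\max_{P'_jQ}h+\delta-O(\alpha).$$

The move is therefore accepted.

Let $X'_{j+1}$ be the state finally kept in entry $(b,\Gamma)$. Its energy height is at least $G(X'_j;s',\tau')$, as Lemma 4 requires, and its direction is $\theta_\Gamma$. Apply (13) with $Q'=P'_{j+1}$, and put $\Psi_{j+1}=\Phi\Psi_j$. This establishes (11) for $j+1$.

In the last round, $|P'_R-B|\le2R\mu$ and $z(X'_R)\ge z^*-O(\alpha)$. The algorithm thus returns a glide that arrives at altitude at least $z^*-O(\alpha)\ge z^*-\delta$.

**Running time.** The numbers of rounds, buckets and cones are polynomial, because $\Lambda$ and $1/|AB|$ enter only through $\log(1/\mu)$. Each $Q$ is obtained from $P$ by an affine map with rational coefficients of polynomial length, depending only on the bucket, the cone and the active constraints. Coordinate lengths therefore grow by a polynomial amount per round. Lengths, angles and model functions need only be evaluated to within a small multiple of $\alpha/R$, since such errors enter Lemma 4 in the same way as $\nu_j$. $\blacksquare$

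**Corollary 2.** *Fix a model satisfying Assumption 2 and any $H>0$. No algorithm has the guarantees of Theorem 2 and runs in time polynomial in the input length and $\log(1/\delta)$, unless P = NP. None runs in time $\operatorname{poly}(\text{input length})\cdot(1/\delta)^{o(1)}$, unless ETH fails.*

*Proof.* On the instances of Theorem 1, such an algorithm decides Subset Sum. This proves the first statement. For the second, ETH excludes time $2^{o(k)}$ for 3-SAT with $k$ variables and $O(k)$ clauses [15]. The standard reduction to Subset Sum produces $O(k)$ integers of $O(k)$ bits, for which Theorem 1 gives $1/\delta=2^{O(k)}$. $\blacksquare$

## V. A Graph Search in Still Air

With a larger margin, the proposal in [1] to charge turns at graph nodes can be justified for a suitable choice of nodes. Let the air be still, and put $H=z_A-h(B)$.

Triangulate the terrain over a square of side $4H/m$ centered at $A$, with $A$ and $B$ among the vertices. Place *nodes* at the vertices and along every edge at spacing at most $\delta/(2m)$. On each nonhorizontal edge, also place nodes at the heights $h(B)+j\delta/2\le z_A$, for $j=0,1,\dots$. There are $\nu=O(n(1+H/\delta))$ nodes.

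**Theorem 3.** *In still air, suppose that some glide reaches $B$ with clearance at least $2\pi c+\delta$. Then a feasible glide that turns only at nodes reaches $B$ at least as high. Such a glide can be found in $O(\nu^3)$ operations on real numbers, including the evaluation of lengths and angles.*

*Proof.* Replacing part of a polygon by its chord increases neither length nor total turning, including the turns at the two ends [16].

Let $\gamma$ be the given glide. Put $p_0=A$, and let $p_{i+1}$ be the last point of $\gamma$ that shares a triangle $\Delta_i$ with $p_i$. The triangles are distinct, and the sequence ends at $p_l=B$. Let $I_i=\{p_i\}$ if $p_i$ is a node. Otherwise, let $I_i$ be the edge interval between consecutive nodes that contains $p_i$. Then $I_i\subseteq\Delta_{i-1}\cap\Delta_i$ for $0<i<l$.

Choose $q_i\in I_i$ to minimize the loss along $q_0\dots q_l$, including the initial turn and ignoring the terrain. The loss is lower semicontinuous, so a minimizer exists. It loses no more than $\gamma$.

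Suppose that the minimizer turns at a point $q_i$ that is not a node. The choice of the $p_i$ ensures that $q_{i-1}$ and $q_{i+1}$ are outside the interior of the edge containing $q_i$, and lie on opposite closed sides of its line. We can then move $q_i$ along $I_i$ toward the chord $q_{i-1}q_{i+1}$. This amounts to two chord replacements and strictly shortens the polygon, a contradiction.

For feasibility, consider following $\gamma$ to $p_i$, flying straight to $q_i$, and continuing along the minimizer. By chord replacement, this loses at least as much as the polygon $p_0\dots p_{i-1}q_i\dots q_l$, and hence at least as much as the minimizer. The connection involves two turns of at most $\pi$ and a leg that loses at most $\delta/2$.

Cancel the common remainder. After its turn at $q_i$, the minimizer has altitude at least

$$z_\gamma(p_i)-2\pi c-\delta/2=z'+\delta/2,\qquad z':=z_\gamma(p_i)-2\pi c-\delta .$$

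The clearance of $\gamma$ gives $z'\ge\max(h(p_i),h(B))$. The height nodes then ensure $h(q_i)\le z'+\delta/2$. Between consecutive points $q_i$, both altitude and terrain are affine, so the minimizer is feasible.

To find the best glide that turns only at nodes, label each directed pair of nodes with the highest altitude at which that leg can be started. A higher start is always at least as good, so Dijkstra's algorithm applies. There are $O(\nu^2)$ labels and $O(\nu^3)$ transitions. The least safe starting altitude of each leg is computed in $O(n)$ operations. $\blacksquare$

For the Cessna 172 data of [1], at sea-level density and $45^\circ$ of bank, $2\pi c$ is about 95 m.

## VI. Conclusion

In the turn model of [1], exact reachability over terrain is NP-hard even in still air. With bounded descent and a vertical margin $\delta$, the problem is solvable in time polynomial in the input length and $1/\delta$, also for Lipschitz loss rates that vary with position and altitude. Under ETH this dependence is optimal up to the exponent. In still air, a margin of one full circle plus $\delta$ already permits a search over a fixed graph.

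We have not determined the best exponent of $1/\delta$, or extended Theorem 3 to wind. It also remains open whether the hardness persists on a square elevation grid of fixed spacing and bounded slope.

## Appendix: The Aerodynamic Model

We verify Assumption 2 for (2). Let $\mathbf W$ be the wind, $u_\psi=(\cos\psi,\sin\psi)$, and $f_0(V)=K_{SR}(V^4+V_0^4)/V$ the sink rate of [1]. The ground displacements per unit altitude are $(Vu_\psi+\mathbf W)/f_0(V)$. Their support function is

$$p(\psi)=\varphi(\mathbf W\cdot u_\psi),\qquad \varphi(w)=\max_{V_{stall}\le V\le V_{max}}\frac{V+w}{f_0(V)} .$$

Suppose that $|\mathbf W|<V_{max}$ and that the maximum is attained strictly between the speed limits for all $|w|\le|\mathbf W|$. Then $\varphi$ is positive and convex. Since $f_0''>0$, the maximizer is unique and nondegenerate, so it and $\varphi$ depend smoothly on $w$. With $w=\mathbf W\cdot u_\psi$,

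$$p+p''=\varphi-w\varphi'+(\mathbf W\cdot u_\psi^\perp)^2\varphi''\ge V/f_0(V)>0 .$$

Thus $p$ is the support function of a smooth, positively curved closed curve around the origin. Its point with normal $u_\psi$ is the displacement at the maximizing speed, which is therefore the ALO displacement in its direction $\theta$. It follows that $\psi\mapsto\theta$ is a smooth increasing diffeomorphism of the circle. Hence $m$, $\rho$ and $E$ are smooth, and $m,\rho>0$. Reflection in the wind axis shows that all three are even. For fixed rational parameters, they can be evaluated in polynomial time by bisection.
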